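# A Lower Bound on the Factors in Cauchy Identities for the Compact Classical Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy sum for the unitary group is a product of factors in two variables, whereas Sepehri's analogues for the orthogonal and symplectic groups are determinants. This paper studies how far a change of weights can improve them. Take rank $m\ge3$ and any positive weights for which the sum converges at the identity. Up to scaling, one explicit one-parameter family of weights gives factors in two variables. For all other weights, every factorization has a factor involving more than $m/2$ eigenvalue angles. If these other weights are multiplicative, as Sepehri's are, and $m\ge4$, then some factor involves all $2m$ angles.

## 1. Introduction

Suppose that a program outputs matrices $g_1,\dots,g_N$ in a compact classical group of rank $m$, and the question is whether their eigenvalues follow the Haar distribution. A Sobolev test (Giné, 1975) fixes positive weights $w_\lambda$ and rejects for large values of
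$$\sum_{\lambda\ne0}w_\lambda\Big|\frac1N\sum_{i=1}^N\chi_\lambda(g_i)\Big|^2 ,$$
where the $\chi_\lambda$ are the characters. Evaluating this statistic comes down to evaluating the Cauchy sum
$$K(g,h)=\sum_\lambda w_\lambda\,\chi_\lambda(g)\chi_\lambda(h).\tag{1}$$

For the unitary group, Coram and Diaconis (2003) take $w_\lambda=z^{|\lambda|}$. The Cauchy identity then writes (1) as a product in which each factor involves one eigenvalue of $g$ and one of $h$. Sepehri (2016) evaluated (1) with the same weights for $SO(2m+1)$, $Sp(2m)$ and $SO(2m)$. The symplectic case is also in Wheeler and Zinn-Justin (2016). The answers are $m\times m$ determinants, and Sepehri asked for more convenient expressions and for a proof modeled on the unitary one.

The best outcome would be a product formula. Since the statistician chooses the weights, the question should be asked for all weights at once. Define the *width* of $K$ as the least $r$ such that, near the identity, $K$ is a product of functions each depending on at most $r$ of the $2m$ eigenvalue angles of $g$ and $h$. The functions are arbitrary, and infinite products are allowed.

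This paper proves the following for the three groups above, assuming that the weights are positive and that (1) converges at the identity.

- For a one-parameter family of *secant weights*, the width is $2$ (Theorem 3.1).
- For all other weights and $m\ge3$, the width exceeds $m/2$. There is also no formula $A(g)B(h)\prod f_{ij}$ with each $f_{ij}$ a function of one angle of $g$ and one of $h$, whatever the prefactors $A$ and $B$ (Theorem 3.4).
- For multiplicative non-secant weights and $m\ge4$, the width is exactly $2m$ (Theorem 3.5). Multiplicative weights are those to which Sepehri's determinant argument applies, and they include $z^{|\lambda|}$.

The first statement is assembled from classical formulas, and close relatives are known. After a half-period shift, its product is a special case of the kernel functions of Langmann and Takemura (2012, Corollary 3.2). At $g=h=1$ it reduces to Hankel determinants for $\operatorname{cn}$ and $\operatorname{dn}$ of the kind evaluated by Milne (2002). Similar products occur in denominator identities for affine Lie superalgebras (Gorelik and Reif, 2012; Reif, 2014), one family of which Rosengren (2007) derived from an elliptic Cauchy determinant.

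Those works establish particular identities. The contribution here is the converse, given by the two lower bounds. The nearest earlier converses that I know concern wave functions assumed to be products of pair factors $f(x_i-x_j)$ (Calogero, 1975; Sutherland, 1975). The device of isolating three-variable terms in a second-order equation comes from that literature. In the present problem the factors have no prescribed form or regularity, and their number of variables may grow with $m$.

## 2. Background

Let $G$ be $SO(2m+1)$, $Sp(2m)$ or $SO(2m)$, referred to as types B, C and D. Put $(\epsilon,\delta)=(\frac12,1),(1,1),(0,0)$, respectively. Let $e_l(x)=2\sin lx$ in types B and C. In type D let $e_l(x)=2\cos lx$, except that $e_0=1$.

For a partition $\lambda$ with at most $m$ parts, set $l_i=\lambda_i+m-i+\epsilon$. If $g$ has eigenvalue pairs $e^{\pm\mathrm ix_j}$, Weyl's formula reads
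$$\chi_\lambda(x)=\frac{\det\big(e_{l_i}(x_j)\big)}{\Delta(x)},\qquad \Delta(x)=\prod_ie_\epsilon(x_i)\prod_{i<j}(2\cos x_i-2\cos x_j).\tag{2}$$
As in Sepehri (2016), in type D with $\lambda_m>0$ this is the sum of two irreducible characters.

The degree $d_\lambda=\chi_\lambda(0)$ lies between two positive constant multiples of $\prod_i l_i^\delta\prod_{i<j}(l_i^2-l_j^2)$. Moreover, $\chi_\lambda(x)$ is a sum of $d_\lambda$ exponentials $e^{\mathrm i\mu\cdot x}$ with $|\mu_j|\le\lambda_1$. The average of $\mu_1^2$ over them is the Casimir eigenvalue divided by $\dim G$. Jensen's inequality therefore gives
$$\sum_\mu\mu_1^{2n}\ge d_\lambda\,(\lambda_1^2/\dim G)^n.\tag{3}$$

**Definition 2.1.** Weights are *admissible* if all $w_\lambda>0$ and $\sum w_\lambda d_\lambda^2<\infty$. They are *multiplicative* if $w_\lambda=C\prod_i\omega(l_i)$ for a positive function $\omega$ and a constant $C>0$. They are *secant* if, for some $0<z<1$, one can take
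$$\omega(l)=\frac1{z^l+z^{-l}}\quad(l>0),\qquad\omega(0)=1.$$

Write (1) as $K(x,y)$, where $y$ is the vector of angles of $h$, and put $F=\Delta(x)\Delta(y)K$. For multiplicative weights, the Cauchy–Binet argument of Sepehri (2016) gives
$$F=C\det\Big(\sum_{l\in\epsilon+\mathbb Z_{\ge0}}\omega(l)\,e_l(x_i)e_l(y_j)\Big).\tag{4}$$
With $V(u)=\prod_{i<j}(u_i-u_j)$, Cauchy's determinant is
$$\det\Big(\frac1{1-u_iv_j}\Big)=\frac{V(u)V(v)}{\prod_{i,j}(1-u_iv_j)}.\tag{5}$$

The following formulas for the Jacobi functions of modulus $\kappa$ are in Whittaker and Watson (1927, ch. 22):
$$\begin{aligned}
\operatorname{cn}(a\pm b)&=\frac{\operatorname{cn}a\operatorname{cn}b\mp\operatorname{sn}a\operatorname{dn}a\operatorname{sn}b\operatorname{dn}b}{1-\kappa^2\operatorname{sn}^2a\operatorname{sn}^2b},\\
\operatorname{dn}(a\pm b)&=\frac{\operatorname{dn}a\operatorname{dn}b\mp\kappa^2\operatorname{sn}a\operatorname{cn}a\operatorname{sn}b\operatorname{cn}b}{1-\kappa^2\operatorname{sn}^2a\operatorname{sn}^2b}.
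\end{aligned}\tag{6}$$
If $0<\kappa<1$ has nome $z$ and real quarter period $\pi\beta$, then
$$\sum_{l\in\mathbb Z}\frac{e^{\mathrm ilx}}{z^l+z^{-l}}=\beta\operatorname{dn}\beta x,\qquad\sum_{l\in\mathbb Z+\frac12}\frac{e^{\mathrm ilx}}{z^l+z^{-l}}=\beta\kappa\operatorname{cn}\beta x.\tag{7}$$

Section 3.4 uses three standard facts, valid over an algebraically closed field of characteristic zero and for $n\ge2$.

- **(G1)** An irreducible curve spanning $\mathbb P^n$ has degree $d\ge n$, with equality only for a rational normal curve. Exactly one rational normal curve passes through $n+3$ points in linearly general position (Harris, 1992, Lectures 1 and 18).
- **(G2)** A general hyperplane meets an irreducible spanning curve of degree $d$ in $d$ distinct points, any $n$ of which are independent (Arbarello et al., 1985, ch. III). In particular, the span of $n-1$ general points of the curve contains no further point of it.
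- **(G3)** Finitely many points of an irreducible affine variety of positive dimension lie on an irreducible curve in that variety. This is a consequence of Bertini's theorem; see Charles and Poonen (2016, Section 1).

## 3. Factorizations of the Cauchy Sum

### 3.1 Secant weights

**Theorem 3.1 (Product identity).** *Let $w$ be the secant weights with parameter $z$ and $C=1$. Let $\kappa,\beta$ be as in (7), and put $u(x)=\kappa\operatorname{sn}^2\beta x$. In types B, C and D respectively, let $\alpha(x)$ be the value at $\beta x$ of*
$$\sqrt{2\beta\kappa}\,\operatorname{sn}\operatorname{dn},\qquad\sqrt{2\beta}\,\kappa\operatorname{sn}\operatorname{cn},\qquad\sqrt{2\beta}\,\operatorname{dn}.$$
*Then*
$$K(x,y)=\frac{A(x)A(y)}{\prod_{i,j}\big(1-u(x_i)u(y_j)\big)},\qquad A(x)=\prod_i\frac{\alpha(x_i)}{e_\epsilon(x_i)}\prod_{i<j}\frac{u(x_i)-u(x_j)}{2\cos x_i-2\cos x_j}.$$

*Proof.* Let $E(x)$ be the series in (7) taken over $\mathbb Z+\epsilon$. The entries in (4) equal $E(x_i-y_j)+(-1)^\delta E(x_i+y_j)$. By (6), this is $\alpha(x_i)\alpha(y_j)/(1-u(x_i)u(y_j))$. Now apply (5). ∎

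**Remark 3.2.** After rescaling, the secant weights are $z^{|\lambda|}\prod_{l_i>0}(1+z^{2l_i})^{-1}$. The exponents $2l_i$ are distinct integers. Hence the resulting statistic is within a factor $\prod_{n\ge1}(1+z^n)$ of the statistic with weights $z^{|\lambda|}$, for every rank and every sample.

### 3.2 Factorization forces smoothness

For admissible weights, $K$ is continuous, and it is positive near the origin. Suppose that no factor in a factorization of $K$ depends on all the variables in a set $I$. For $\xi,\xi'\in\mathbb R^{2m}$ near the origin, let $\xi^S$ be $\xi$ with the coordinates in $S$ replaced by those of $\xi'$. Then
$$\sum_{S\subseteq I}(-1)^{|S|}\log K(\xi^S)=0,\tag{8}$$
because each factor cancels from the corresponding alternating product. This identity also passes to pointwise limits of such products.

**Lemma 3.3.** *Let $m\ge3$ and let $w$ be admissible.*

*(i) If (8) holds when $I$ consists of all $2m$ variables, then $\sum w_\lambda d_\lambda^2l_1^n<\infty$ for every $n$. In particular, $K$ is smooth.*

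*(ii) If, in addition, the Taylor series of $K$ converges near the origin, then $K$ is real analytic on $\mathbb R^{2m}$.*

*Proof.* First note that, for every $k$,
$$\prod_{j\ne k}|l_k^2-l_j^2|\ge l_1^2/4.\tag{9}$$
Indeed, there are at least two factors, and each is at least $\max(1,l_k)$. This settles the case $l_k\ge l_1/2$. Otherwise the factor $j=1$ suffices.

Assume that the sum in (i) is finite for an even $n$, as it is for $n=0$. Fix small numbers $0<a_1<\dots<a_m$. Take $\xi'=(a;a)$ and $\xi=(t,0,\dots,0)$ with $|t|<a_1/2$. For $S\ne\emptyset$, one of the two arguments of $K(\xi^S)$ has a coordinate $a_i$ that stays away from its other coordinates.

Expand the determinant in (2) along that column. This writes $\chi_\lambda$ as a combination of $m$ characters of rank $m-1$. The coefficients and their $t$-derivatives are bounded uniformly in $\lambda$. By (9), these characters have degree $O(d_\lambda/l_1^2)$.

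Consequently, the $t$-derivatives of $\chi_\lambda(x)\chi_\lambda(y)$ at $\xi^S$ up to order $n+2$ are $O(d_\lambda^2l_1^n)$. So $K(\xi^S)$ is $C^{n+2}$ in $t$ for $S\neq\emptyset$. By (8), the same is true of
$$K(t,0,\dots,0)=\sum_\lambda w_\lambda d_\lambda\sum_\mu e^{\mathrm i\mu_1t}.$$
This is the Fourier transform of a finite positive measure, which therefore has a finite moment of order $n+2$. Inequality (3) completes the induction.

Under the hypothesis of (ii), the same measure has an exponential moment. Then (3) gives $\sum w_\lambda d_\lambda^2e^{\eta\lambda_1}<\infty$ for some $\eta>0$. Hence (1) converges uniformly in a complex neighborhood of $\mathbb R^{2m}$. ∎

### 3.3 Arbitrary positive weights

**Theorem 3.4 (Lower bound for admissible weights).** *Let $m\ge3$ and let $w$ be admissible. Suppose that one of the following holds near the origin.*

*(a) $K=A(x)B(y)\prod_{i,j}f_{ij}(x_i,y_j)$ for some functions $A$, $B$, $f_{ij}$.*

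*(b) $K$ is a product of functions, each depending on at most $m/2$ of the $x_i$ and on any number of the $y_j$.*

*Then the weights are secant. In particular, all other admissible weights give width greater than $\max(2,m/2)$.*

*Proof.* By Lemma 3.3, the series for $F$ can be differentiated termwise. Thus
$$\sum_i\partial_{x_i}^2F=\sum_j\partial_{y_j}^2F.\tag{10}$$
Until Step 5, functions are identified with their formal Taylor series at the origin. By (8), $\log K$ has no monomial containing all the variables of a set $I$ that lies in no single factor. The hypotheses will be used only through this fact and Lemma 3.3.

Let $u(x)$ be a real even series with $u(0)=0$ and $u''(0)>0$. Let $\alpha=u^{\delta/2}(1+O(u))$ be a real series. Both will be chosen below. With $u_i=u(x_i)$ and $v_j=u(y_j)$, write
$$F=C\prod_i\alpha(x_i)\alpha(y_i)\;V(u)V(v)\,e^{L(u,v)}.\tag{11}$$
The real series $L$ is symmetric in the $u_i$, in the $v_j$, and under $u\leftrightarrow v$. It differs from $\log K$ by terms in at most two variables, both of the same kind.

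Define $c>0$ and $Q(u)=\sum_{n\ge1}q_nu^n$, with $q_1=1$, by $(du/dx)^2=cQ(u)$. Put $Z=Q\,\partial_u\log\alpha$. Then $c^{-1}\alpha^{-1}\circ\partial_x^2\circ\alpha$ is the operator
$$T=Q\partial_u^2+R\partial_u+P,\qquad R=\tfrac12Q'+2Z,\qquad P=Z'+\frac{Z(Z-\frac12Q')}{Q}.\tag{12}$$
Since $Z(0)=\delta/2$, its coefficients are power series. After division by $F$, equation (10) becomes $W(u,v)=W(v,u)$, where
$$\begin{aligned}W(u,v)={}&\sum_iP(u_i)+\sum_{i<j}R[u_i,u_j]+2\sum_{i<j<k}Q[u_i,u_j,u_k]\\&+\sum_i\big\{Q(u_i)(L_{ii}+L_i^2)+R(u_i)L_i\big\}+2\sum_{i<j}\frac{Q(u_i)L_i-Q(u_j)L_j}{u_i-u_j}.\end{aligned}$$
Here $L_i=\partial L/\partial u_i$, and square brackets denote divided differences.

**Step 1. A monomial of $L$ containing both kinds of variables contains just one of each.**

This is immediate under (a). It is also immediate under (b) when $m=3$, since $K(x,y)=K(y,x)$. So assume (b) and $m\ge4$. Take $u=x^2$ and $\alpha=x^\delta$, so that $Q=u$, $R=\delta+\frac12$ and $P=0$.

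Let $p_n=\sum u_i^n$ and $\bar p_n=\sum v_j^n$ for $n\ge1$. For $s\le m$, the products of at most $s$ of the $p_n$ form a basis of the symmetric polynomials with at most $s$ variables in each monomial. This follows from triangularity with respect to the monomial basis.

Give every $p_n$ bidegree $(1,0)$ and every $\bar p_n$ bidegree $(0,1)$. Both degrees of $L$ are at most $m/2$. The part of $W$ that is linear in $L$ raises the first degree by at most one. The quadratic part is
$$\Gamma(L)=\sum_iu_iL_i^2=\sum_{a,b\ge1}ab\,p_{a+b-1}\frac{\partial L}{\partial p_a}\frac{\partial L}{\partial p_b}.$$
So both degrees of $W$ are at most $m$. The equation $W(u,v)=W(v,u)$ therefore holds with the $p_n$ and $\bar p_n$ treated as independent variables.

If $M$ is real and $\Gamma(M)=0$, then $M$ does not depend on $u$. To see this, take the lowest homogeneous part of $M-M|_{u=0}$ in $(u,v)$ and evaluate at positive $u_i$. The same applies to the operator $\bar\Gamma$ obtained by exchanging $u$ and $v$.

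Suppose that $L$ has total degree $r\ge3$ in $(p,\bar p)$, and let $L^*$ be its part of that degree. Since $2r-1>r+1$, we have $\Gamma(L^*)=\bar\Gamma(L^*)$. Let $M$ be the nonzero component of $L^*$ whose bidegree $(a,b)$ has the largest $a$.

The left side has no term of bidegree $(2a,2b-1)$. Hence $\bar\Gamma(M)=0$, and $b=0$. The right side has no term of bidegree $(2r-1,0)$. Hence $\Gamma(M)=0$, a contradiction. So $r\le2$, which proves the claim.

**Step 2. Normalization.**

Now $L=\mathcal A(u)+\mathcal A(v)+\sum_{i,j}\phi(u_i,v_j)$, where $\phi(u,v)$ is symmetric and divisible by $uv$.

The character $\chi_{(n)}(t,0,\dots,0)$ is a polynomial of degree $n$ in $\cos t$. For $n=0,1,2$ these are independent modulo $u^3$. Since the weights are positive, the coefficients of $u_1^av_1^b$ in $K$, for $0\le a,b\le2$, form a positive definite matrix. The same holds for $e^\phi$, whose matrix is congruent to this one. This is true for every choice of the coordinate $u$.

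In particular, $\phi_{uv}(0,0)>0$. Take $\phi_v(u,0)/\sqrt{\phi_{uv}(0,0)}$ as the new coordinate $u$. Then
$$\phi(u,v)=\sum_{a\ge1}\phi_a(v)u^a,\qquad\phi_1=v,\qquad\phi_a=O(v^2)\quad(a\ge2).$$
Write $\phi_2'=\sigma v+\sigma_2v^2+\sigma_3v^3+\cdots$. The matrix of $e^\phi$ is now $\operatorname{diag}(1,1,\frac{1+\sigma}2)$, so
$$\sigma>-1.\tag{13}$$

Compare the terms in $W(u,v)=W(v,u)$ that consist of $v_1$ times a monomial in at least three of the $u_i$. They arise only from $2v_1\sum_iQ(u_i)\partial_i\mathcal A$. The operator $\sum_iQ(u_i)\partial_i$ preserves the set of variables in a monomial, and to lowest order it multiplies the monomial by its degree. Hence $\mathcal A$ has no monomial in three or more variables.

Absorb the one-variable terms into $\alpha$ and the constant into $C$. This leaves
$$\mathcal A=\sum_{i<j}\psi(u_i,u_j),\qquad\psi(u,v)=\sum_{a,b\ge1}\psi_{ab}u^av^b,\qquad\psi_{ab}=\psi_{ba}.$$

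**Step 3. The functions $\phi$, $\psi$ and $Q$.**

Write $Q(u)\phi_u(u,v)=\sum_n H_n(v)u^n$, so that
$$H_n=\sum_{a=1}^na\,q_{n+1-a}\phi_a=q_nv+O(v^2),\qquad H_1=v.$$
Compare the terms of $W(u,v)=W(v,u)$ that involve exactly $u_1$, $u_2$ and $v=v_1$. The coefficient of $u_1^au_2^b$, for $a,b\ge1$, gives an identity of series in $v$:
$$Q\phi_a'\phi_b'=H_{a+b+1}+\sum_{i=1}^ai\psi_{ib}H_{a+1-i}+\sum_{j=1}^bj\psi_{aj}H_{b+1-j}.\tag{$E_{ab}$}$$
Next compare the terms that involve exactly $u_1,u_2,u_3$. With $\dot\psi$ the derivative in the first argument, they show that
$$Q[u_1,u_2,u_3]+\sum_{\rm cyclic}\Big\{\frac{Q(u_1)\dot\psi(u_1,u_3)-Q(u_2)\dot\psi(u_2,u_3)}{u_1-u_2}+Q(u_1)\dot\psi(u_1,u_2)\dot\psi(u_1,u_3)\Big\}\tag{14}$$
has no monomial divisible by $u_1u_2u_3$.

Put $\gamma=\psi_{11}$. Separating the linear terms of $(E_{11})$ and $(E_{21})$ from the rest gives
$$q_3=1-2\gamma,\qquad3\phi_3=Q-v-2q_2\phi_2,\tag{15}$$
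$$q_4+\gamma q_2+3\psi_{21}=0,\qquad4\phi_4=Q\phi_2'-2(1-\gamma)\phi_2-3q_2\phi_3.\tag{16}$$
Take the coefficients of $v^2$ and use the symmetry of $\phi$. This gives
$$\sigma_2=q_2(1-\sigma),\qquad\sigma_3=\gamma\sigma-q_2\sigma_2.$$
Subtracting $(E_{22})$ from $(E_{31})$ gives
$$4(\psi_{31}-\psi_{22})=-\gamma q_3,\qquad Q(\phi_3'-\phi_2'^2)=\gamma(Q-v).$$
By (15), the second equation is
$$Q'-1-2q_2\phi_2'-3\phi_2'^2=3\gamma(1-v/Q).\tag{17}$$
Its coefficients of $v$ and $v^2$ give
$$q_2(2-2\sigma-3\gamma)=0,\qquad\sigma^2=(1-\gamma)(1-2\gamma).\tag{18}$$

The next claim is that $\gamma=0$. If $q_2\ne0$, then $\sigma=1-\frac32\gamma$, and (18) reduces to $\gamma^2=0$.

Suppose that $q_2=0$. The coefficients of $v^3$ and $v^4$ in (17) give
$$(4-3\gamma)q_4=0,\qquad(5-3\gamma)q_5=3\gamma q_3.\tag{19}$$
The linear term of $(E_{31})$ and the coefficient of $u_1u_2u_3$ in (14) give
$$q_5+\gamma q_3+4\psi_{31}=0,\qquad q_5+9\psi_{31}+3\gamma q_3+3\gamma^2=0.$$
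Hence $5q_5=3\gamma(1+2\gamma)$, and (19) yields $\gamma^2(17-6\gamma)=0$.

Assume that $\gamma=17/6$. Then $\sigma\ne0$ by (18), and $q_4=\psi_{21}=0$ by (19) and (16). Subtract $(E_{32})$ from $(E_{41})$, and eliminate $H_4$ using $(E_{21})$. The result is
$$Q(\phi_4'-\phi_2'\phi_3')=\gamma(Q\phi_2'-\phi_2).\tag{20}$$
Modulo $v^5$, the formulas above give
$$\phi_2=\tfrac\sigma2v^2+\tfrac{\gamma\sigma}4v^4,\qquad \phi_3=\tfrac{q_3}3v^3,\qquad Q\phi_2'=\sigma v^2+(1-\gamma)\sigma v^4,$$
$$4\phi_4=\gamma\sigma v^2+(1-\gamma)(1-\tfrac\gamma2)\sigma v^4.$$
The coefficient of $v^4$ in (20) then reads $\gamma\sigma(1-\frac12\gamma)=\gamma\sigma(1-\frac54\gamma)$, which is false. This proves the claim.

Now (18) and (13) give $\sigma=1$. Thus $q_3=1$ and $\sigma_2=\sigma_3=0$. The coefficient of $v^3$ in (17) gives $q_4=0$, and (16) gives $\psi_{21}=0$.

Let $n\ge4$, and assume that $q_j=0$ for $4\le j\le n$ and that $\psi_{ab}=0$ for $a+b<n$. For $a+b=n$, the linear term of $(E_{ab})$ gives $\psi_{ab}=-q_{n+1}/n$. The coefficient of $u_1^{n-3}u_2u_3$ in (14) gives
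$$0=q_{n+1}+2(n-1)\psi_{n-1,1}+3\psi_{3,n-3}=-\frac{n+1}n\,q_{n+1}.$$
By induction, $\psi=0$ and $Q=v+q_2v^2+v^3$.

Equation (17) becomes $(\phi_2'-v)(3\phi_2'+3v+2q_2)=0$. The second factor has linear term $6v$, so $\phi_2=v^2/2$. Equation $(E_{a1})$ now reads
$$Q\phi_a'=(a+2)\phi_{a+2}+(a+1)q_2\phi_{a+1}+a\phi_a,$$
so $\phi_a=v^a/a$ for all $a$. That is, $e^\phi=1/(1-uv)$. By (11) and (5),
$$F=C\det\Big(\frac{\alpha(x_i)\alpha(y_j)}{1-u_iv_j}\Big).\tag{21}$$

**Step 4. The function $\alpha$.**

Let $T_{ab}$ be the coefficient of $u^a$ in $Tu^b$. By Cauchy–Binet, the determinant in (5) equals $\sum_Ja_J(u)a_J(v)$. Here $J$ runs over the $m$-subsets of $\mathbb Z_{\ge0}$, and $a_J(u)=\det(u_i^n)_{n\in J}$.

Equation (10) therefore says that $\sum_iT_{u_i}$ has a symmetric matrix in the basis $a_J$. Apply this to $J_0\cup\{a\}$ and $J_0\cup\{b\}$, where $J_0$ consists of $m-1$ integers larger than $a$ and $b$. It gives $T_{ab}=T_{ba}$.

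Since $Q(0)=0$, we have $T_{ab}=0$ for $a<b-1$. So $T$ is tridiagonal, which implies $\deg P\le1$ and $\deg R\le2$. The equations $T_{10}=T_{01}$ and $T_{21}=T_{12}$ give
$$P'(0)=R(0)=\delta+\tfrac12,\qquad\tfrac12R''(0)=\delta+\tfrac52.$$
By (12), it follows that $2Z=\delta Q/u+u(\zeta+u)$ for a real number $\zeta$. Substituting this in (12) gives
$$P'(0)=\delta+\tfrac34+\tfrac14(\zeta^2-q_2\zeta).$$
Therefore $\zeta^2-q_2\zeta+1=0$, and
$$Q=u(1+\zeta u)(1+u/\zeta),\qquad\alpha=u^{\delta/2}(1+\zeta u)^{1/2}.$$

**Step 5. The parameters.**

The series $u(x)$ solves $u''=cQ'(u)/2$ with $u(0)=u'(0)=0$, so it converges. Hence the Taylor series of $K$ converges. By Lemma 3.3(ii), $F$ is real analytic, and (21) is an identity of functions near the origin.

If $\zeta>0$, then $u(x)$ increases through $1$ on the positive axis, while $\alpha$ stays analytic and nonzero there. Use (5) to clear denominators in (21). Continue analytically to a point with $u_1=v_1=1$ and the other $u_i,v_j$ distinct in $(0,1)$. There the left side vanishes and the right side does not. So $\zeta<0$.

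Put $\kappa=\min(|\zeta|,1/|\zeta|)$. Then $u=\kappa\operatorname{sn}^2\theta x$ for some $\theta>0$. The function $\alpha$ is a multiple of $\operatorname{sn}^\delta\operatorname{dn}$ or $\operatorname{sn}^\delta\operatorname{cn}$, evaluated at $\theta x$. By (6), on all of $\mathbb R^{2m}$,
$$F=C'\det\big(E(x_i-y_j)+(-1)^\delta E(x_i+y_j)\big),\qquad E(x)=\operatorname{cn}\theta x\ \text{ or }\ \operatorname{dn}\theta x.$$

If $\kappa=1$, then $E=\operatorname{sech}\theta x$, so $F\to0$ as $x_1\to\infty$. This is impossible, since $F$ is periodic and nonzero.

So $\kappa<1$. By (7) and Cauchy–Binet, the nonnegative frequencies of $F$ in $x_1$ form the set $(\theta/\beta)(\epsilon'+\mathbb Z_{\ge0})$ for some $\epsilon'\in\{0,\frac12,1\}$. By (2), they form the set $\epsilon+\mathbb Z_{\ge0}$. Hence $\theta=\beta$ and $\epsilon'=\epsilon$.

Thus $K$ is a multiple of the kernel in Theorem 3.1. Orthogonality of the characters shows that the weights are secant. ∎

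### 3.4 Multiplicative weights

For multiplicative weights, the bound can be raised to the largest possible value.

**Theorem 3.5 (Sharp bound for multiplicative weights).** *Let $m\ge4$, and let $w$ be admissible and multiplicative but not secant. Then $K$ has width $2m$.*

*Proof.* Suppose that the width is less than $2m$. By Lemma 3.3, $\omega$ decays faster than any power. By (8), $\log K$ has no monomial containing all $2m$ variables.

It suffices to show that $\log K$ has no monomial containing three of the $x_i$. Since $2\le m/2$, the proof of Theorem 3.4(b) then shows that the weights are secant.

Use the coordinate $u=2-2\cos x$, in which $e_{n+\epsilon}/e_\epsilon$ is a polynomial of degree $n$. By (4),
$$K=C\,\frac{\det\big(k(u_i,v_j)\big)}{V(u)V(v)}$$
for a series $k\in\mathbb R[[u,v]]$. Every leading square block of the coefficient matrix of $k$ is positive definite.

Let $\Bbbk$ be an algebraic closure of the fraction field of $\mathbb R[[v_1,\dots,v_m]]$. In $\Bbbk[[u]]$, put
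$$f_j=k(u,v_j),\qquad f_{m+j}=k_v(u,v_j)\qquad(1\le j\le m).$$
These $2m$ series are linearly independent over $\Bbbk$. Indeed, the coefficients of $u^0,\dots,u^{2m-1}$ in $k$ can be combined invertibly into series $v^a+O(v^{2m})$ with $0\le a<2m$. The determinant of their values and derivatives at the $v_j$ has a nonzero confluent Vandermonde determinant as its lowest part.

Let $X\subseteq\Bbbk^{2m}$ be the variety defined by all polynomial relations among $f=(f_1,\dots,f_{2m})$. It is irreducible and spans $\Bbbk^{2m}$. A polynomial vanishes on $X^n$ exactly when it vanishes at $(f(u_1),\dots,f(u_n))$, because $\Bbbk[[u]]^{\otimes n}$ embeds in $\Bbbk[[u_1,\dots,u_n]]$.

Regard $p=(p_1,\dots,p_m)\in X^m$ as an $m\times2m$ matrix. Let $D(p)$ be the determinant of its first $m$ columns. Let $D_j(p)$ be the same determinant with column $j$ replaced by column $m+j$. Only column $j$ of $(k(u_i,v_j))$ depends on $v_j$, so the chain rule gives
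$$\partial_{v_1}\cdots\partial_{v_m}\log K=\Phi\big(f(u_1),\dots,f(u_m)\big),$$
where $D^m\Phi$ is a polynomial congruent to $(-1)^{m-1}(m-1)!\,D_1\cdots D_m$ modulo $D$.

The left side has no monomial containing all the $u_i$. For $(p,p')\in X^{2m}$, let $p^S$ take the rows in $S$ from $p'$ and the other rows from $p$. Then, as rational functions on $X^{2m}$,
$$\sum_{S\subseteq\{1,\dots,m\}}(-1)^{|S|}\Phi(p^S)=0.\tag{22}$$

Let $\pi:X\dashrightarrow\mathbb P^{m-1}$ be given by the first $m$ coordinates. No $p\in X^m$ can satisfy all three conditions
$$D(p)=0,\qquad D_1(p)\cdots D_m(p)\ne0,\qquad\text{any $m-1$ of the $\pi(p_i)$ are independent.}\tag{23}$$
Indeed, for general $p'$ the last condition gives $D(p^S)\ne0$ for all $S\ne\emptyset$. Clearing denominators in (22) then contradicts the first two conditions.

Suppose that the closure of $\pi(X)$ is not a rational normal curve. By (G1), there are finitely many points of $X$ that span $\Bbbk^{2m}$ and whose images lie on no common rational normal curve. By (G3), they lie on an irreducible curve $X'\subseteq X$. The curve $\pi(X')$ spans $\mathbb P^{m-1}$, and by (G1) it has degree at least $m$.

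Let $\pi_j:X'\dashrightarrow\mathbb P^m$ be given by the coordinates $1,\dots,m,m+j$. Its image spans $\mathbb P^m$. A general tuple $(p_1,\dots,p_{m-1})\in X'^{\,m-1}$ has two properties, the second by (G2).

1. All maximal minors of the $(m-1)\times m$ matrix of its first $m$ coordinates are nonzero.
2. For each $j$, the span of the $\pi_j(p_i)$ contains no further point of $\pi_j(X')$.

The exceptional tuples lie in a set of dimension at most $m-2$. So a general hyperplane of $\mathbb P^{m-1}$ is not spanned by the image of such a tuple. By (G2), that hyperplane contains distinct points $\pi(p_1),\dots,\pi(p_m)$, any $m-1$ of which are independent. In particular, $D(p)=0$.

By property 2, columns $1,\dots,m,m+j$ of $p$ have rank $m$. By property 1, column $j$ lies in the span of the other columns among the first $m$. Hence $D_j(p)\ne0$ for every $j$. So $p$ satisfies (23), a contradiction.

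The closure of $\pi(X)$ is therefore a rational normal curve. Thus $(f_1,\dots,f_m)$ is an invertible $\Bbbk$-linear transform of $a\cdot(1,t,\dots,t^{m-1})$ for some $a,t\in\Bbbk((u))$. It follows that $\det(k(u_i,v_j))$ is a $\Bbbk$-multiple of
$$\prod_ia(u_i)\prod_{i<j}\big(t(u_i)-t(u_j)\big).$$
Hence $\partial_{u_1}\partial_{u_2}\partial_{u_3}\log K=0$, as required. ∎

**Corollary 3.6 (Sepehri's sums).** *Let $m\ge4$ and $0<z<1$. In each of the types B, C and D, every factorization of $\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)$ has a factor depending on all $2m$ angles.*

*Proof.* These weights are admissible and multiplicative, with $\omega(l)=z^l$. The ratio $w_{(n+1)}/w_{(n)}$ is constant in $n$. For secant weights it is strictly decreasing, because $\cosh$ is strictly log-convex. So Theorem 3.5 applies. ∎

**Remark 3.7.** In the normalization (2), the type D determinant in Sepehri (2016) corresponds to $\omega(0)=4$. The corollary and its proof hold for any positive value of $\omega(0)$.

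## 4. Discussion

The unitary Cauchy identity is proved conceptually by computing the character of a symmetric algebra. Symmetric and exterior algebras on graded representations of $G\times G$ give products of factors $\det(1-t\,\rho(g)\otimes\rho'(h))^{\pm1}$. Suppose that every $\rho$ lies in a tensor power of the defining representation of order at most $m/2$. For $m\ge3$, Theorem 3.4 shows that a convergent product of this kind can equal an admissible Cauchy sum only for secant weights. This restricts the form of the conceptual proof that Sepehri asked for.

For testing, Theorem 3.1 and Remark 3.2 show that a bounded change of weights removes the determinant. For $m\ge3$, Theorem 3.4 shows that no admissible weights outside the secant family give a product of the unitary shape. Width concerns product formulas only, and no lower bound on running time is claimed.

Two questions remain open here. For weights that are not multiplicative, the width is shown to exceed $m/2$, and it may always be $2m$. Also, the arguments do not cover $m=2$ in Theorem 3.4, or $m=2,3$ in Theorem 3.5.
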